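# Time-Invariant Linear Methods for Bilevel Monotone Inclusions with a Strongly Monotone Upper Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a strongly monotone variational inequality over the zeros of a sum of two monotone operators can be solved by a linear method whose coefficients do not change with the iteration number. In Hilbert spaces of dimension at least four, no such method that stores finitely many vectors solves all problems with affine data. With unbounded memory the answer changes. If the upper-level operator is σ-strongly monotone and L-Lipschitz, a forward-backward method using its fractional difference of order α ∈ (0,1) converges strongly for small constant steps when sin(απ/2) < σ/L. It can diverge for every step size when sin(απ/2) > σ/L. In 2-uniformly convex and uniformly smooth Banach spaces, we treat gradients of relatively smooth and relatively strongly convex functions. There we determine exactly which nonincreasing log-convex memory weights make a constant-step Tseng-type method converge.

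*2020 Mathematics Subject Classification.* 47H05, 47J25, 65K15.

*Key words and phrases.* bilevel problem; monotone inclusion; constant step size; fractional difference; strong convergence.

## 1. Introduction

Throughout, $E$ is a real Banach space with dual $E^*$, pairing $\langle\cdot,\cdot\rangle$ and normalized duality mapping $J$. The letter $H$ denotes a real Hilbert space.

**Definition 1.1.** *An operator $F:E\to E^*$ is*

(a) *$\sigma$-strongly monotone, where $\sigma>0$, if $\langle x-y,Fx-Fy\rangle\ge\sigma\|x-y\|^2$ for all $x,y$, and monotone if this holds with $\sigma=0$;*

(b) *$L$-Lipschitz if $\|Fx-Fy\|\le L\|x-y\|$ for all $x,y$.*

Let $A:E\to E^*$ be monotone and Lipschitz, let $B:E\to2^{E^*}$ be maximal monotone, and put $S=(A+B)^{-1}0$. The bilevel problem is to

$$\text{find }p\in S\text{ such that }\langle x-p,Fp\rangle\ge0\quad\text{for all }x\in S.\tag{1.1}$$

Write $J_\lambda^B=(J+\lambda B)^{-1}J$. A standard tool for the lower level is the step $x\mapsto w$ of Tseng [2], which Shehu [3] carried over to Banach spaces:

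$$v=J^B_\lambda J^{-1}(Jx-\lambda Ax),\qquad w=J^{-1}\big(Jv-\lambda(Av-Ax)\big).\tag{1.2}$$

The upper level is usually given a weight that vanishes slowly, an idea going back to Halpern [4]. The following theorem of Yamada [5] is representative.

**Theorem 1.1.** *Let $T:H\to H$ be nonexpansive with fixed point set $S\neq\emptyset$, let $F$ be $\sigma$-strongly monotone and $L$-Lipschitz, and let $0<\beta<2\sigma/L^2$. Suppose that $\theta_n\in(0,1]$, $\theta_n\to0$, $\sum\theta_n=\infty$ and $\sum|\theta_{n+1}-\theta_n|<\infty$. Then $x_{n+1}=Tx_n-\beta\theta_nF(Tx_n)$ converges strongly to the solution of (1.1).*

Vanishing weights also underlie the recent diagonal and extragradient methods [6–8]. In contrast, Ezugorie, Ugwunnadi, Ofoedu and Aphane [1] follow an inertial Tseng step, with output $w_n$, by

$$y_n=\Pi_CJ^{-1}(Jw_n-\beta_nFw_n),\qquad x_{n+1}=J^{-1}\big(\theta_nJx_0+(1-\theta_n)Jy_n\big).\tag{1.3}$$

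Here $\Pi_C$ is a generalized projection, and the upper-level step $\beta_n$ is *bounded away from zero*. Their proof uses $\|Fw_n\|\le\|Fw_n-Fp\|$ and shows that the right-hand side tends to zero. It therefore applies only when $Fp=0$. Otherwise the limit can be wrong, as Example 4.1 shows.

This raises the following question. **Can (1.1) be solved, without assuming $Fp=0$, by a linear method in which no coefficient depends on $n$?** We show that the answer depends on memory. Our positive results replace $Fw_n$ by

$$\sum_{j=0}^nk_jFw_{n-j},\qquad k_0=\theta_0=1,\quad k_j=\theta_j-\theta_{j-1}\ \ (j\ge1).\tag{1.4}$$

The coefficient of an evaluation thus depends only on its age.

1. If $\dim H\ge4$, every method with constant scalar coefficients and finitely many stored vectors fails on an affine problem (Theorem 3.1). It may use any fixed number of evaluations and resolvents per iteration. It may also prescribe its initial state and have unbounded auxiliary variables.
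2. In Hilbert spaces, fractional differences of order $\alpha$ solve every problem with $\sigma$-strongly monotone, $L$-Lipschitz $F$, provided the constant step is small and $\alpha<\frac2\pi\arcsin\frac\sigma L$. The bound on $\alpha$ cannot be increased for this method (Theorem 3.2).
3. In the spaces of [1], suppose $F$ is a gradient satisfying (C3) below and $(\theta_j)$ is positive, nonincreasing and log-convex. Under explicit step bounds, Tseng's method with (1.4) solves all such problems exactly when $\theta_j\to0$ and $\sum\theta_j=\infty$ (Theorem 3.3).

The closest impossibility theorems known to us are those of Ryu [9] and Malitsky and Tam [10]. They bound the storage needed to find a zero of a sum when each resolvent is used once per iteration. For that problem finite storage suffices. Zhang et al. [11] give a finite-time obstruction for convex bilevel problems, which does not exclude asymptotic convergence. Studying stationary methods through characteristic polynomials is an established technique [12].

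On the positive side, nonlinear Volterra equations with completely positive kernels, studied by Clément and Nohel [13] and Baillon and Clément [14], are continuous-time relatives of the case $Fx=x-u$. Our fractional weights are the Grünwald–Letnikov weights [15]. The use of convexity against a memory kernel in Theorem 3.3 is related to the multipliers of Zames and Falb [16]. In Theorem 3.2, $F$ need not have a potential, and we use a regularity estimate in the time variable instead.

## 2. Preliminaries

For a Gâteaux differentiable convex function $f$, put $D_f(x,y)=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle\ge0$. Then

$$\langle x-p,\nabla f(x)-\nabla f(y)\rangle=D_f(p,x)-D_f(p,y)+D_f(x,y).\tag{2.1}$$

Let $E$ be 2-uniformly convex and uniformly smooth, and put $\phi=D_{\|\cdot\|^2}$. There is $\mu>0$ with $\phi(x,y)\ge\mu\|x-y\|^2$, and $J$ is uniformly continuous on bounded sets. The sum $A+B$ is maximal monotone. These standard facts, and the idea of the next lemma, can be found in [3].

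**Lemma 2.1.** *Let $A$ be $L_A$-Lipschitz, let $0<\lambda<\mu/L_A$, and put $c_\lambda=\mu-\lambda^2L_A^2/\mu>0$. For $p\in S$, the step (1.2) satisfies*

$$\phi(p,w)\le\phi(p,x)-c_\lambda\|v-x\|^2.$$

*If $(x_n)$ is bounded and the corresponding points $v_n$ satisfy $v_n-x_n\to0$, then every weak cluster point of $(x_n)$ lies in $S$.*

*Proof.* We have $Jx-Jw\in\lambda(A+B)v$. By (2.1) and monotonicity,

$$\phi(p,w)-\phi(p,x)=\phi(v,w)-\phi(v,x)-2\langle v-p,Jx-Jw\rangle\le\phi(v,w)-\mu\|v-x\|^2.$$

Moreover,

$$\phi(v,w)=2\langle v-w,Jv-Jw\rangle-\phi(w,v)\le\frac{\|Jv-Jw\|^2}{\mu}\le\frac{\lambda^2L_A^2}{\mu}\|v-x\|^2.$$

For the last assertion, $(Jx_n-Jv_n)/\lambda+Av_n-Ax_n$ belongs to $(A+B)v_n$ and tends to zero. Apply maximal monotonicity. □

**Lemma 2.2** (Kaluza [17]). *If $T_0=1$, $T_n>0$ and $T_n^2\le T_{n-1}T_{n+1}$ for $n\ge1$, then $\big(\sum T_n\zeta^n\big)^{-1}=1-\sum_{j\ge1}q_j\zeta^j$ with all $q_j\ge0$.*

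The next lemma belongs to the local theory of stable polynomials; see [18]. We include a proof.

**Lemma 2.3.** *Let $\varepsilon>0$, and let the complex polynomial $P(s,m)$ have no zero with $|s-1|<1$ and $|m-\varepsilon|<\varepsilon$. Suppose that neither $P(s,0)$ nor $P(0,m)$ vanishes identically. Then the lowest-order nonzero coefficients of these two polynomials have a positive ratio.*

*Proof.* Let $P_l$ be the lowest nonzero homogeneous part of $P$, of degree $l$. Since $t^{-l}P(ts,tm)\to P_l(s,m)$ as $t\downarrow0$, Hurwitz's theorem shows that $P_l$ has no zero with $\operatorname{Re}s>0$ and $\operatorname{Re}m>0$. Up to constants, each linear factor of $P_l$ is therefore $s$, $m$, or $s+cm$ with $c>0$.

Suppose that $m$ is a factor. The polynomial $Q(s,w)=s^{-l}P(s,sw)$ satisfies $Q(0,0)=0$, $Q(0,\cdot)\not\equiv0$ and $Q(\cdot,0)\not\equiv0$. By the Newton–Puiseux theorem, $P$ has a branch of zeros $m=cs^\nu(1+o(1))$ with $c\ne0$ and $\nu>1$. As $\arg s$ runs through $(-\pi/2,\pi/2)$, the argument of $cs^\nu$ covers an interval longer than $\pi$. Hence $\operatorname{Re}(cs^\nu)>0$ on one of these rays. Small $s$ on that ray give zeros in the excluded region, a contradiction.

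The factor $s$ is excluded in the same way. Thus $P_l=c\prod(s+c_im)$ with all $c_i>0$, and the two coefficients are $c$ and $c\prod c_i$. □

We also need seminorms on $\ell^2(\mathbb Z;H)$. Complexify $H$, and for $|\omega|\le\pi$ and $s\ge0$ put

$$\hat u(\omega)=\sum_nu_ne^{-in\omega},\qquad\Delta(\omega)=1-e^{-i\omega},$$

$$(u,v)_s=\frac1{2\pi}\operatorname{Re}\int_{-\pi}^\pi|\Delta|^s\langle\hat u,\hat v\rangle\,d\omega,\qquad|u|_s^2=(u,u)_s.$$

We use the same letter for a symbol and its Fourier multiplier, so that $(\Delta u)_n=u_n-u_{n-1}$. Fix $\alpha\in(0,1)$ and put $K(\omega)=e^{-i\omega}\Delta(\omega)^\alpha$, with the principal power.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ with compact support in $(0,2)$ and $\chi(1)=1$. For an integer $N\ge1$, write $\chi_n=\chi(n/N)$. Constants denoted by $C$ do not depend on $N$. Part (b) below is a discrete form of the ground state substitution; compare [19].

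**Lemma 2.4.** *Let $0<s\le2$ and $u,v\in\ell^2(\mathbb Z;H)$.*

(a) *There are summable weights $\nu_j\ge0$, depending only on $s$, such that*

$$(u,v)_s=\sum_{j\ge1}\nu_j\sum_n\langle u_n-u_{n-j},v_n-v_{n-j}\rangle.$$

(b) *There are numbers $\epsilon_n$, independent of $u,v$, which vanish unless $0<n<2N$ and satisfy $|\epsilon_n|\le CN^{-s}$, such that*

$$(\chi u,\chi v)_s=\sum_{j\ge1}\nu_j\sum_n\chi_n\chi_{n-j}\langle u_n-u_{n-j},v_n-v_{n-j}\rangle+\sum_n\epsilon_n\langle u_n,v_n\rangle.$$

(c) *For $T\in\{\Delta,K\}$, we have $|T(\chi u)-\chi Tu|_{1-\alpha}\le CN^{-(1+\alpha)/2}|u|_0$.*

(d) $\sup_n\|u_n\|^2\le C\big(N^{-1}|u|_0^2+N^\alpha|u|_{1+\alpha}^2\big)$.

*Proof.* (a) The binomial series gives $|\Delta|^s=2^{s/2}\sum_{l\ge1}c_l(1-\cos^l\omega)$ with $c_l\ge0$ and $\sum c_l=1$. Each $\cos^l\omega$ is a convex combination of the functions $\cos j\omega$. Hence $|\Delta|^s=\sum\nu_j|1-e^{-ij\omega}|^2$, and Parseval's identity applies.

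(b) Summation by parts gives $|\hat\chi|\le C\min\{N,N^{-3}|\Delta|^{-4}\}$. Consequently,

$$\int_{-\pi}^\pi|\Delta|^s|\hat\chi|\,d\omega\le CN^{-s}.\tag{2.2}$$

With $r_n=\langle u_n,v_n\rangle$, we have

$$\langle\chi_nu_n-\chi_mu_m,\chi_nv_n-\chi_mv_m\rangle=\chi_n\chi_m\langle u_n-u_m,v_n-v_m\rangle+(\chi_n-\chi_m)(\chi_nr_n-\chi_mr_m).$$

Summing and using (a) gives the formula with $\epsilon_n=\chi_n(|\Delta|^s\chi)_n$. The bound follows from (2.2).

(c) Put $r=(1+\alpha)/2$, $t=|\Delta(\omega)|$ and $d=|\Delta(\omega-\omega')|=|\Delta(\omega)-\Delta(\omega')|$. The quantity $|\Delta(\omega)^\alpha-\Delta(\omega')^\alpha|$ is at most $Cd^\alpha$ if $d\ge t/2$, and at most $Ct^{\alpha-1}d$ otherwise. Since $t,d\le2$, both choices of $T$ satisfy

$$t^{1-r}|T(\omega)-T(\omega')|\le Cd^r.$$

The Fourier transform of $T(\chi u)-\chi Tu$ is

$$\frac1{2\pi}\int\big(T(\omega)-T(\omega')\big)\hat\chi(\omega-\omega')\hat u(\omega')\,d\omega'.$$

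Now apply Young's convolution inequality and (2.2) with $s=r$.

(d) Use $\|u_n\|\le\frac1{2\pi}\int\|\hat u\|$, the Cauchy–Schwarz inequality, and $\int(1+N^{1+\alpha}|\Delta|^{1+\alpha})^{-1}\le C/N$. □

## 3. Main Results

We use the following hypotheses, in which $L_A>0$ and $0<\sigma\le L$.

**Assumption 3.1.**

- (C1) *$A$ is monotone and $L_A$-Lipschitz, $B$ is maximal monotone, and $S\ne\emptyset$.*
- (C2) *$E=H$, and $F$ is $\sigma$-strongly monotone and $L$-Lipschitz.*
- (C3) *$E$ is 2-uniformly convex and uniformly smooth, and $F=\nabla h$, where $h$ is Gâteaux differentiable and both $h-\frac\sigma2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-h$ are convex.*

Under (C1) and either (C2) or (C3), problem (1.1) has a unique solution $p$. Condition (C3) is relative smoothness and relative strong convexity in the sense of [20]. It includes $F=J-Ju$, the Banach space form of the upper-level operator in the examples of [1].

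### 3.1. Finite memory

**Definition 3.1.** *An instruction produces a vector of $H$ from vectors already available. It either forms a linear combination with fixed real coefficients, or evaluates $A$, $F$, or a resolvent $(I+aA+bB+cF)^{-1}$ with fixed $a,b,c\ge0$.*

*A finite-memory method has a state $z_n\in H^d$, whose first component is its output $x_n$. One finite list of instructions produces $z_0$ from fixed vectors. A second finite list, the same for every $n$, produces $z_{n+1}$ from $z_n$.*

This includes the forward-backward, Tseng and Douglas–Rachford methods with constant or periodic parameters and any fixed number of inertial terms. It excludes coefficients computed from norms or inner products of iterates.

**Theorem 3.1.** *Let $\dim H\ge4$ and $0<\varepsilon<1$. For every finite-memory method there is a problem*

$$B=0,\qquad Ax=Mx,\qquad Fx=Gx-\xi,$$

*with linear operators satisfying $\|M-\varepsilon I\|\le\varepsilon$ and $\|G-I\|\le\varepsilon$, on which neither $(x_n)$ nor its Cesàro means converge weakly to the solution.*

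Here $A$ is monotone and $2\varepsilon$-Lipschitz, while $F$ is $(1-\varepsilon)$-strongly monotone and $(1+\varepsilon)$-Lipschitz.

*Proof.* Identify a four-dimensional subspace with $\mathbb C^2$. On its orthogonal complement take $M=0$, $G=I$ and $\xi=0$. The two parts evolve separately, so we may assume $H=\mathbb C^2$. Let $\mathcal M$ and $\mathcal G$ be the sets of complex $2\times2$ matrices satisfying the two bounds. Suppose that the Cesàro means always converge to the solution.

The outputs for $\xi$ and for $0$ differ by $X_n(M,G)\xi$, where $X_n$ is a complex matrix. Define

$$R(\zeta,M,G)=(1-\zeta)\sum_{n\ge0}X_n(M,G)\zeta^n.$$

For $(M,G)\in\mathcal M\times\mathcal G$, the Cesàro means of $X_n$ converge. Hence $R$ is holomorphic in $|\zeta|<1$ and tends to their limit as $\zeta\uparrow1$. If $M=M_m:=\operatorname{diag}(0,m)$ with $|m-\varepsilon|<\varepsilon$, the solution is $(\xi_1/G_{11},0)$. Therefore

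$$\lim_{\zeta\uparrow1}R_{11}(\zeta,M_m,G)=1/G_{11}.\tag{3.1}$$

**Step 1: the denominator.** One iteration acts linearly on $(z_n,\xi)$. By Cramer's rule, $R$ is rational in $\zeta$ and the entries of $M,G$. Write $R=W/D$, where $W$ is a matrix polynomial and $D$ is the least common denominator.

Cramer's rule also gives a common denominator whose value at $\zeta=0$ is a product of determinants $\det(I+aM+cG)$ with $a,c\ge0$. These do not vanish on $\mathcal M\times\mathcal G$. Thus $D(0,M,G)\ne0$ there.

All instructions commute with a change of basis, so $R(\zeta,UMU^{-1},UGU^{-1})=UR(\zeta,M,G)U^{-1}$ for invertible $U$. Simultaneous conjugation therefore multiplies $D$ by a constant. Evaluation at $(0,0,I)$ shows that this constant is one.

We claim that

$$D(\zeta,M,G)\ne0\qquad(|\zeta|<1,\ M\in\mathcal M,\ G\in\mathcal G).\tag{3.2}$$

In this region the identity $DR=W$ shows that every zero of $D$ is a zero of $W$. Suppose an irreducible factor of $D$ vanishes at an interior point. Then $W$ vanishes on a nonempty open part of the corresponding irreducible hypersurface. Such a part is Zariski dense in it, so the factor divides every entry of $W$. This contradicts the choice of $D$. Hurwitz's theorem in $\zeta$, together with $D(0,M,G)\neq0$, extends the conclusion to boundary matrices.

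**Step 2: two coefficients.** Write

$$D(1-s,M_m,G)=s^lP(s,m,G),\qquad P(0,\cdot,\cdot)\not\equiv0.$$

By (3.1), on an open set of pairs $(m,G)$,

$$\lim_{s\downarrow0}s^{-l}W_{11}(1-s,M_m,G)=P(0,m,G)/G_{11}.$$

Since the limit is finite, it equals the coefficient of $s^l$ in $W_{11}(1-s,M_m,G)$, which is a polynomial in $(m,G)$. Hence $G_{11}$ divides $P(0,m,G)$.

Let $d_1(G)$ be the lowest-order coefficient of $P(s,0,G)$ in $s$ that is not identically zero. It exists because $P(1,0,I)\ne0$. Define $d_2(G)$ in the same way from $P(0,m,G)$. Then $d_1$ is invariant under conjugation, and $G_{11}$ divides $d_2$.

**Step 3: the contradiction.** By (3.2) and Lemma 2.3, $d_2/d_1$ is positive at every interior point of $\mathcal G$ where $d_1d_2\ne0$. A real-valued holomorphic function is locally constant, so $d_2$ is a nonzero constant multiple of $d_1$. Thus $d_1(G)=0$ whenever $G_{11}=0$.

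Every nonscalar $2\times2$ matrix is conjugate to one with $G_{11}=0$, as one sees in a basis $v,Gv$. Invariance now gives $d_1\equiv0$, a contradiction. □

### 3.2. Fractional memory in Hilbert spaces

For $0<\alpha<1$, use (1.4) with $\theta_n=\prod_{i=1}^n(1-\alpha/i)$. Then

$$\sum_{j\ge0}k_j\zeta^j=(1-\zeta)^\alpha,\qquad\theta_n\asymp(n+1)^{-\alpha},\qquad k_n=-\frac{\alpha\theta_{n-1}}n\quad(n\ge1).$$

**Algorithm 3.1.** **Initialization:** *Choose $x_0\in H$, $\alpha\in(0,1)$ and $\lambda>0$.*

**Iterative step:** *For $n\ge0$, compute*

$$x_{n+1}=J^B_\lambda\Big(x_n-\lambda Ax_n-\lambda\sum_{j=0}^nk_jFx_{n-j}\Big).$$

Put

$$\tau=\frac{L^2}\sigma,\qquad\rho=\sqrt{1-\frac{\sigma^2}{L^2}},\qquad\kappa=\tau\Big(\cos\frac{\alpha\pi}2-\rho\Big),\qquad\Lambda=L_A+5L.$$

Under (C2), expanding a square shows that $F-\tau I$ is $\tau\rho$-Lipschitz. Also, $\kappa>0$ exactly when $\sin(\alpha\pi/2)<\sigma/L$.

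**Theorem 3.2.** (i) *Assume (C1) and (C2). If*

$$\sin\frac{\alpha\pi}2<\frac\sigma L,\qquad0<\lambda\le\frac1{2\Lambda}\Big(\frac\kappa{2\Lambda}\Big)^{1/(1-\alpha)},\tag{3.3}$$

*then Algorithm 3.1 converges strongly to $p$.*

(ii) *Suppose that $\dim H\ge2$ and $\sin(\alpha\pi/2)>\sigma/L$. For every $\lambda>0$ and $x_0\in H$, there is an affine problem satisfying (C1) and (C2) on which Algorithm 3.1 is unbounded.*

The following estimate will be used twice.

**Lemma 3.1.** *Assume (3.3). Let $\gamma\in\{0,1\}$ and $\eta\ge0$. Suppose that $u,a,\Phi\in\ell^2(\mathbb Z;H)$ satisfy*

$$|a|_{1+\gamma}\le L_A|u|_{1+\gamma}+\eta,\qquad|\Phi|_{1+\gamma}\le L|u|_{1+\gamma}+\eta,\qquad|\Phi-\tau u|_{\alpha+\gamma}\le\tau\rho|u|_{\alpha+\gamma}+\eta.$$

*Then*

$$(\lambda^{-1}\Delta u-\Delta a+K\Phi,u)_\gamma\ge\frac\kappa2|u|^2_{\alpha+\gamma}-10\eta|u|_{\alpha+\gamma}.$$

*Proof.* Put $K_0=|\Delta|^\alpha e^{i\operatorname{sgn}(\omega)\alpha\pi/2}$. Since $K=K_0e^{-i(1+\alpha/2)\omega}$ and $|\omega|\le\frac\pi2|\Delta|$, we have $|K-K_0|\le5|\Delta|$. Writing $\Phi=\tau u+(\Phi-\tau u)$ gives

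$$(K_0\Phi,u)_\gamma\ge\kappa|u|_{\alpha+\gamma}^2-\eta|u|_{\alpha+\gamma}.$$

Also, $\operatorname{Re}\Delta=|\Delta|^2/2$. The expression to be estimated is therefore at least

$$\frac1{2\lambda}|u|^2_{2+\gamma}+\kappa|u|^2_{\alpha+\gamma}-\Lambda|u|^2_{1+\gamma}-\eta|u|_{\alpha+\gamma}-6\eta|u|_{1+\gamma}.$$

For $t\ge0$ we have $\Lambda t\le t^2/(2\lambda)+\kappa t^\alpha/2$. Indeed, the first term suffices if $t\ge2\lambda\Lambda$, and the second suffices otherwise, by (3.3). Apply this with $t=|\Delta|$, and use $|u|_{1+\gamma}\le\sqrt2\,|u|_{\alpha+\gamma}$. □

*Proof of Theorem 3.2.* (i) For $n\ge0$ put

$$e_n=x_n-p,\qquad a_n=Ax_n-Ap,\qquad\Phi_n=Fx_n-Fp,$$

and set these sequences equal to zero for $n<0$. By the definition of the resolvent, there are $g_n\in(A+B)x_n$ such that

$$(\lambda^{-1}\Delta e-\Delta a+K\Phi)_n=-g_n-\theta_{n-1}Fp\qquad(n\ge1).\tag{3.4}$$

Here $(K\Phi)_n=\sum_{j\ge0}k_j\Phi_{n-1-j}$, so the left-hand side involves only indices at most $n$. Monotonicity gives $\langle g_n,e_n\rangle\ge0$ and $\langle g_n-g_m,e_n-e_m\rangle\ge0$ for $n,m\ge1$.

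**Step 1: convergence in mean square.** Truncate $e,a,\Phi$ to $[0,N]$, and call the first truncation $u$. This amounts to replacing $x_n$ by $p$ outside that interval. By Lemma 2.4(a), the truncations satisfy the hypotheses of Lemma 3.1 with $\gamma=\eta=0$. Thus

$$\frac\kappa2|u|_\alpha^2+\sum_{n=1}^N\langle g_n,e_n\rangle\le\langle\lambda^{-1}e_0-a_0,e_0\rangle-\sum_{n=1}^N\theta_{n-1}\langle Fp,e_n\rangle.\tag{3.5}$$

Since $\sum_{j>n}|k_j|=\theta_n$, keeping only the pairs with $n-j<0$ gives

$$|u|_\alpha^2\ge(\Delta^\alpha u,u)_0=\frac12\sum_{j\ge1}|k_j|\sum_n\|u_n-u_{n-j}\|^2\ge\frac12\sum_{n=0}^N\theta_n\|e_n\|^2.\tag{3.6}$$

Put $\Theta_N=\sum_{n=1}^N\theta_{n-1}\asymp N^{1-\alpha}$. We have $\theta_n\ge(1-\alpha)\theta_{n-1}$. Hence (3.5), (3.6) and the Cauchy–Schwarz inequality yield

$$|u|_\alpha^2=O(\Theta_N),\qquad\sum_{n=1}^N\theta_{n-1}\|e_n\|^2=O(\Theta_N).$$

Since $|\Delta|^2+|K|^2\le C|\Delta|^\alpha$, equation (3.4) and Lemma 2.4(a) give $\sum_{n=1}^N\|g_n\|^2=O(\Theta_N)$. As $\theta_n\to0$ and $\Theta_N\to\infty$, it follows that

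$$\sum_{n=1}^N\theta_{n-1}\|g_n\|^2=o(\Theta_N).$$

The averages $\bar x_N=\Theta_N^{-1}\sum_{n=1}^N\theta_{n-1}x_n$ are bounded. For $y^*\in(A+B)y$, monotonicity and the Cauchy–Schwarz inequality give

$$\langle y^*,y-\bar x_N\rangle\ge\Theta_N^{-1}\sum_{n=1}^N\theta_{n-1}\langle g_n,y-x_n\rangle\longrightarrow0.$$

By maximality, every weak cluster point of $(\bar x_N)$ lies in $S$. Thus $\liminf\langle Fp,\bar x_N-p\rangle\ge0$, by (1.1). The right-hand side of (3.5) is consequently at most $o(\Theta_N)$. Using (3.6) and $\theta_n\ge\theta_N$ for $n\le N$, we conclude that

$$\sum_{n=0}^N\|e_n\|^2=o(N),\qquad\sum_{n=1}^N\langle g_n,e_n\rangle=o(N^{1-\alpha}).\tag{3.7}$$

**Step 2: convergence of the iterates.** Now truncate $e,a,\Phi$ to $[0,2N]$ and $g$ to $[1,2N]$. Put $u=\chi e$ and $y_n=\chi_n\theta_{n-1}Fp$, with $y_n=0$ for $n\le0$. Multiplying (3.4) by $\chi_n$ gives

$$\lambda^{-1}\Delta u-\Delta(\chi a)+K(\chi\Phi)=-\chi g-y+r,\tag{3.8}$$

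where $r$ is a sum of three commutators. By Lemma 2.4(c) and (3.7),

$$|(r,u)_1|\le|r|_{1-\alpha}|u|_{1+\alpha}\le o(N^{-\alpha/2})\,|u|_{1+\alpha}.$$

By monotonicity, Lemma 2.4(b) and (3.7),

$$(\chi g,u)_1\ge-CN^{-1}\sum_{n=1}^{2N}\langle g_n,e_n\rangle\ge-o(N^{-\alpha}).$$

The sequence $\Delta y$ has at most $2N$ nonzero terms, each of size $O(N^{-1-\alpha})$. Hence

$$|(y,u)_1|\le|y|_2|u|_0=O(N^{-1/2-\alpha})\,o(N^{1/2})=o(N^{-\alpha}).$$

Finally, let $Q$ be an $\ell$-Lipschitz map and put $q_n=Qx_n-Qp$ for $0\le n\le2N$. For $s\in\{1+\alpha,2\}$, Lemma 2.4(b) gives

$$|\chi q|_s^2\le\ell^2|u|_s^2+CN^{-s}\sum_{n=0}^{2N}\|e_n\|^2\le\ell^2|u|_s^2+o(N^{-\alpha}).$$

Taking $Q=A$, $F$ and $F-\tau I$, we see that Lemma 3.1 applies to $u,\chi a,\chi\Phi$ with $\gamma=1$ and $\eta=o(N^{-\alpha/2})$. Pairing (3.8) with $u$ in $(\cdot,\cdot)_1$ therefore yields

$$\frac\kappa2|u|_{1+\alpha}^2\le o(N^{-\alpha/2})\,|u|_{1+\alpha}+o(N^{-\alpha}).$$

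So $|u|^2_{1+\alpha}=o(N^{-\alpha})$. Since $u_N=e_N$ and $|u|_0^2=o(N)$, Lemma 2.4(d) gives $e_N\to0$.

(ii) It suffices to work in a plane $\mathbb C$, taking $A=0$ and $F=\sigma I$ on its complement. Put $\psi=\arccos(\sigma/L)$ and $f=Le^{i\psi}$. By hypothesis, there is $\vartheta\in(0,\pi/2)$ with $\pi/2<\alpha\vartheta+\psi<\pi$. For $t>0$ put

$$\zeta_0=1-te^{i\vartheta},\qquad m=-f(1-\zeta_0)^\alpha-\frac{1-\zeta_0}{\lambda\zeta_0}.$$

For small $t$ we have $|\zeta_0|<1$, $\operatorname{Re}m>0$ and $|m|\le L_A$. Take $B=0$, $Ax=mx$ and $Fx=fx-\xi$. The series $X(\zeta)=\sum x_n\zeta^n$ satisfies

$$\Big[1-\zeta+\lambda\zeta\big(m+f(1-\zeta)^\alpha\big)\Big]X(\zeta)=x_0+\lambda\xi\zeta(1-\zeta)^{\alpha-1}.$$

The bracket vanishes at $\zeta_0$. Choose $\xi\in\{0,1\}$ so that the right-hand side does not. Then $X$ cannot be holomorphic in the unit disc, so $(x_n)$ is unbounded. □

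### 3.3. General memory weights in Banach spaces

When $F$ is a gradient, the restriction on the order disappears. Let $(\theta_n)$ be any sequence with

$$\theta_0=1,\qquad0<\theta_n\le\theta_{n-1},\qquad\theta_n^2\le\theta_{n-1}\theta_{n+1}\quad(n\ge1),\tag{3.9}$$

and define $k_j$ by (1.4). Examples are $\theta_n=1/(n+1)$ and the fractional weights of every order $\alpha\in(0,1)$.

**Algorithm 3.2.** **Initialization:** *Choose $x_0\in E$, $0<\lambda<\mu/L_A$ and $0<\beta\le\theta_1/L$.*

**Iterative step:** *For $n\ge0$, compute*

$$\begin{cases}v_n=J^B_\lambda J^{-1}(Jx_n-\lambda Ax_n),\\ w_n=J^{-1}\big(Jv_n-\lambda(Av_n-Ax_n)\big),\\ x_{n+1}=J^{-1}\Big(Jw_n-\beta\sum_{j=0}^nk_jFw_{n-j}\Big).\end{cases}$$

**Theorem 3.3.** *Let $E\ne\{0\}$ be 2-uniformly convex and uniformly smooth. Fix $L_A,\sigma,L$, weights satisfying (3.9), and steps as in Algorithm 3.2. The following are equivalent.*

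(a) *For every problem satisfying (C1) and (C3), and every $x_0$, the sequence $(x_n)$ converges strongly to $p$.*

(b) *$\theta_n\to0$ and $\sum\theta_n=\infty$.*

*Proof.* We identify sequences with their generating series and write $*$ for convolution. Put $b=\beta L\le\theta_1$ and $T(\zeta)=1+b\zeta\theta(\zeta)$. Note that $k(\zeta)=(1-\zeta)\theta(\zeta)$.

Assume (b). The function $\psi=\frac12\|\cdot\|^2-\beta h$ is convex. With $x=x_{n+1}$, the last line of the algorithm reads

$$\nabla\psi(x)-\nabla\psi(w_n)+\beta\sum_{j=1}^n|k_j|(Fx-Fw_{n-j})+\beta\theta_nFx=0.$$

Pair this with $x-p$. Using (2.1), $\sum_{j=1}^n|k_j|=1-\theta_n$ and $\langle x-p,Fx\rangle=D_h(p,x)+h(x)-h(p)$, we obtain

$$\tfrac12\phi(p,x_{n+1})\le D_\psi(p,w_n)+\beta\sum_{j=1}^n|k_j|D_h(p,w_{n-j})+\beta\theta_n\big(h(p)-h(x_{n+1})\big).\tag{3.10}$$

Put $a_n=\frac12\phi(p,w_n)$, $V_n=D_h(p,w_n)/L$ and $U_n=a_n-V_n$. By (C3), $0\le U_n\le(1-\sigma/L)a_n$. Define

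$$d_0=a_0,\qquad d_{n+1}=a_{n+1}-a_n+b(k*V)_n.$$

Lemma 2.1 and (3.10) give

$$d_{n+1}\le\beta\theta_n\big(h(p)-h(x_{n+1})\big)-\frac{c_\lambda}2\|v_{n+1}-x_{n+1}\|^2.\tag{3.11}$$

We claim that $\limsup d_n/T_n\le0$. Otherwise $d_{n+1}\ge\epsilon\theta_n$ along a subsequence, for some $\epsilon>0$. Along it, $h(x_{n+1})\le h(p)-\epsilon/\beta$. Since $h$ is coercive and bounded below, these points are bounded, and (3.11) gives $\|v_{n+1}-x_{n+1}\|^2=O(\theta_n)\to0$. By Lemma 2.1 and weak lower semicontinuity, some $z\in S$ has $h(z)<h(p)$. This is impossible, because $p$ minimizes $h$ on $S$.

The sequence $T=(1,b,b\theta_1,\dots)$ is log-convex because $b\le\theta_1$. By Lemma 2.2, $1/T=1-q$ with $q_0=0$ and $q_j\ge0$. The relation $T_n=(q*T)_n$ for $n\ge1$ gives $q_n\le1$. Letting $\zeta\uparrow1$ and using $\sum T_n=\infty$, we find $\sum q_j=1$.

Put $c(\zeta)=(1-q(\zeta))/(1-\zeta)$. Then $c_n=\sum_{j>n}q_j\downarrow0$ and $(c*T)_n=1$. The claim therefore implies $\limsup(c*d)_n\le0$.

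By definition, $d=(1-\zeta)(U+TV)$. Hence $cd=(1-q)U+V=a-qU$, and so

$$a_n\le(1-\sigma/L)(q*a)_n+(c*d)_n.$$

Induction shows that $(a_n)$ is bounded. Taking upper limits then gives $\limsup a_n\le(1-\sigma/L)\limsup a_n$, so $a_n\to0$. Finally, (3.10) gives

$$\tfrac12\phi(p,x_{n+1})\le a_n+b\sum_{j=1}^n|k_j|a_{n-j}+\beta\theta_n\big(h(p)-\inf h\big)\longrightarrow0.$$

This proves (a).

Conversely, assume (a). Fix a unit vector $u$, and take $F=L(J-Ju)$, $A=0$ and $x_0=0$.

For $B=0$, the solution is $u$. We have $x_n=(1-y_n)u$, where $y_0=1$ and $y_{n+1}=y_n-b(k*y)_n$. Thus $(1-\zeta)y(\zeta)=1/T(\zeta)$. Since $y_n\to0$, Abel's theorem gives $\sum\theta_n=\infty$.

For $B=J/\lambda$, the solution is $0$, and $w_n=x_n/2\to0$. Passing to the limit in the last line of the algorithm gives $b(\lim\theta_n)Ju=0$. Hence $\theta_n\to0$. □

**Remark 3.1.** Both algorithms start with an empty memory. The sum (1.4) then sends the constant sequence $Fp$ to $\theta_nFp$, which is how a vanishing weight arises from fixed coefficients. Theorem 3.1 also allows a prescribed start, so the contrast is due to memory. Direct evaluation of (1.4) requires storing all earlier values of $F$, and we claim no computational advantage over vanishing steps.

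## 4. Application

### 4.1. Bilevel convex minimization

Let $f:E\to\mathbb R$ be convex with $L_A$-Lipschitz gradient, and let $g$ be proper, convex and lower semicontinuous. Assume that $f+g$ has a minimizer, and consider

$$\min\{h(x):x\in\operatorname{argmin}(f+g)\}.\tag{4.1}$$

**Theorem 4.1.** *Let $E$ and $h$ satisfy (C3), and let $0<\lambda<\mu/L_A$ and $0<\beta\le1/(2L)$. Starting from any $x_0$, obtain $w_n$ from $x_n$ by (1.2) with $A=\nabla f$ and $B=\partial g$, and put*

$$Jx_{n+1}=Jw_n-\beta\Big(\nabla h(w_n)-\sum_{j=1}^n\frac{\nabla h(w_{n-j})}{j(j+1)}\Big).$$

*Then $(x_n)$ converges strongly to the solution of (4.1).*

*Proof.* Apply Theorem 3.3 with $\theta_n=1/(n+1)$. □

The proof of Theorem 3.1 uses nonsymmetric operators. For (4.1) there is a simpler obstruction if convergence is required from every initial state. In a Banach space, let a finite-memory method store vectors of $E$ and $E^*$ and use fixed linear combinations and evaluations of $A$, $F$, $J$, $J^{-1}$ and resolvents $J_\lambda^B$.

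**Proposition 4.1.** *Let $E\ne\{0\}$ be 2-uniformly convex and uniformly smooth, and take $h=\frac12\|\cdot\|^2$ and $g=0$. No finite-memory method converges to the solution of (4.1) for every admissible $f$ and every initial state.*

*Proof.* Fix a unit vector $u$. For $0\le\eta\le L_A$, put $f_\eta(x)=\eta\log\cosh(\langle x,Ju\rangle-1)$. The solution is $0$ if $\eta=0$, and $u$ otherwise.

States in the lines $\mathbb Ru$ and $\mathbb RJu$ remain there. Identify both lines with $\mathbb R$. The method becomes

$$z_{n+1}=Mz_n+Qy_n,\qquad x_n=\ell z_n,$$

where $y_n$ lists the values of $A$ obtained in iteration $n$, and $M,Q,\ell$ do not depend on $\eta$.

Convergence from every state for $\eta=0$ gives $\ell M^n\to0$. The entries of $\ell M^n$ satisfy a linear recurrence with constant coefficients, so they decay exponentially. Every entry of $y_n$ has modulus at most $\eta$. Starting from $z_0=0$, we therefore have $|x_n|\le C\eta$, with $C$ independent of $\eta$. For small $\eta>0$, this excludes convergence to $u$. □

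### 4.2. An example

**Example 4.1.** Let $E=C=\mathbb R$, $Ax=x$, $B=0$ and $Fx=(x-1)/3$. The operator hypotheses of [1] hold, and the bilevel solution is $p=0$. Take zero inertia and $\lambda_n=\beta_n=1/2$. Tseng's step gives $w_n=3x_n/4$, and (1.3) becomes

$$x_{n+1}=\theta_nx_0+(1-\theta_n)\Big(\frac58x_n+\frac16\Big).$$

Since $\theta_n\to0$, this sequence converges to $4/9$. With the same two step sizes, the method of Theorem 4.1 converges to $0$.

## 5. Conclusion

In Hilbert spaces of dimension at least four, time-invariant linear methods can solve all problems (1.1) with given Lipschitz and strong monotonicity constants, but they need unbounded memory. For the fractional forward-backward method, the critical order is $\frac2\pi\arcsin\frac\sigma L$. For gradients satisfying (C3) and weights satisfying (3.9), Halpern's two conditions on the memory weights characterize convergence of Algorithm 3.2.

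We have not settled the equality case $\sin(\alpha\pi/2)=\sigma/L$ in Theorem 3.2, or whether Proposition 4.1 has an analogue for a prescribed initial state in dimension at least two.
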